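# Exact Minimax Risk for Traces of Gaussian Functional Variance Components with Applications to Genetic Heritability

Claude

*Autonomous unpublished manuscript*

**Abstract**

The heritability of a longitudinal trait is a ratio of traces of covariance operators. Reimherr and Nicolae estimate these operators by F-MINQUE, an optimized unbiased quadratic form. We determine what is gained by allowing arbitrary estimators of the traces, for fully observed, centered Gaussian curves. If the operators are restricted only through convex bounds on their Hilbert–Schmidt inner products, nothing is gained: F-MINQUE with suitable fixed weights is exactly minimax at every sample size $N$. Suppose the bounds are fixed, entrywise and attainable, and the total variance is also limited to $T$. Then F-MINQUE, provided its own variances stay bounded, remains asymptotically minimax when $T^2/N\to\infty$. A three component example shows that it can lose an arbitrarily large factor when $T^2/N\to0$. Without the limit $T$, the exact risk is a maximum over the completely positive semidefinite cone. Under entrywise bounds, assuming that the $I$ operators commute is harmless for $I\le4$, but can lower the risk by a factor $I^{1-o(1)}$. Finally, when every curve has covariance of norm at most one and the design is the input, no algorithm approximates the minimax risk within any constant factor, or finds an unbiased quadratic form within such a factor of it.

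## 1 Introduction

Heritability compares the variance of the genetic part of a trait with the variance of the whole trait. When the trait is a curve, both variances are traces of covariance operators. Reimherr and Nicolae [18] introduced this definition together with F-MINQUE, a functional version of Rao's procedure [17]. Trace based heritability is also used for high dimensional imaging traits [6].

F-MINQUE is optimal in a narrow sense. It is compared only with unbiased quadratic forms, and these forms weight every direction in the function space equally. One could hope to do better by accepting bias, or by learning from the data which directions are noisy. We ask how far such improvements can go, and give three answers.

First, when only the Hilbert–Schmidt inner products of the components are bounded, F-MINQUE with fixed weights is exactly minimax among *all* estimators of the traces (Theorems 1 and 3). This includes the uniterated estimator with which [18] starts its algorithm. Second, the bound is carried by covariances whose effective rank is large compared with $N$. An example shows that this order is right, and that below it the possible gain is unlimited (Theorem 2). Third, with many components the least favorable covariances need not commute (Theorem 4), and the minimax risk cannot be computed, even roughly (Theorem 5). This limits the extension of the theory to several components that is suggested at the end of [18].

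The optimality results in [17, 18] are confined to quadratic forms. Minimax bounds for trace functionals of a single covariance operator, from an iid sample, are studied in [11]. Recent work on high dimensional variance components treats spectra and shrinkage [10, 22]. We know of no earlier exact minimax result for this model.

Several of our tools are borrowed. Random rotations are used for trace estimation in [21], and reduction to a hardest one dimensional subproblem is classical [4]. A Wishart matrix of order $N$ needs $N^3$ degrees of freedom to become Gaussian in total variation [2]; we reach order $N$ by controlling only its Fisher information. The completely positive semidefinite cone is from [12], and its link with nonlocal games is developed in [19]. That linear optimization over it is uncomputable follows from this link and MIP\* = RE [9]; see [13, 23] for other uncomputability results of this kind. We add the identification of a minimax risk with a program over this cone, and a reduction that reaches every constant factor by a tensoring argument modeled on [3].

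Section 2 describes the model. Section 3 gives the minimax theory and Section 4 its consequences for many components. Section 5 discusses limitations, and all proofs are in the appendices.

## 2 Functional Variance Components Model

Norms and inner products of operators and matrices are Hilbert–Schmidt. Between matrices, $\le$ is the entrywise order and $\preceq$ is the semidefinite order.

**Definition 1.** *A design is a list $H_1,\dots,H_I$ of linearly independent positive semidefinite $N\times N$ matrices with positive definite sum. We observe jointly Gaussian, centered curves $Y_1,\dots,Y_N$ in $L^2(\mathcal T)$ with*
$$\mathrm E[\mathbf Y(t)\mathbf Y(s)^T]=\sum_{i=1}^I H_iC_i(t,s).$$
*The parameter $\mathbf C=(C_1,\dots,C_I)$ consists of positive semidefinite trace class operators. We write $\tau_i=\operatorname{tr}C_i$, $\tau_+=\sum_i\tau_i$, and $c(\mathbf C)=(\langle C_i,C_j\rangle)_{ij}$ for the Gram matrix.*

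This is the model of [18] once fixed effects have been transformed out.

### Genetic Heritability

If the $H_i$ are standardized to have trace $N$ and the first component is genetic, the heritability is $h=\tau_1/\tau_+$. We therefore study linear combinations $q^T\tau$ with $q\ne0$. The minimax risk over a class $\Theta$ is
$$R(\Theta)=\inf_{\hat\theta}\sup_{\mathbf C\in\Theta}\mathrm E(\hat\theta-q^T\tau)^2,$$
where $\hat\theta$ ranges over all measurable functions of the curves.

### Functional MINQUE

Let $\mathcal A_q$ be the set of symmetric $A$ with $\operatorname{tr}(AH_i)=q_i$ for all $i$. For $A\in\mathcal A_q$, the estimator $\hat\theta_A=\int\mathbf Y(t)^TA\mathbf Y(t)\,dt$ is unbiased. Its variance is $V(A,c(\mathbf C))$, where
$$V(A,c)=2\sum_{i,j}c_{ij}\operatorname{tr}(AH_iAH_j).\tag{1}$$
Each trace in (1) equals $\|H_i^{1/2}AH_j^{1/2}\|^2$. So $V$ is nondecreasing in $c$, and is positive definite in $A$ when all $c_{ij}>0$. For $c\ge0$ put
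$$v_q(c)=\min_{A\in\mathcal A_q}V(A,c).$$
We omit $q$ when it is fixed. We call a minimizing $\hat\theta_A$ an *F-MINQUE with weights $c$*. Throughout, the weights are nonrandom and no eigenvalues are truncated. For positive weights the minimizer is unique and linear in $q$.

The criterion (1) is the one minimized in [18]. It is presented there as the integrated variance of the estimated covariance function. By Lemma 3 of [18], that quantity actually has $\tau_i\tau_j+c_{ij}$ in place of $2c_{ij}$. The published criterion is the exact one for traces, which are our subject.

## 3 Minimax Theory

For a symmetric matrix $b$ with positive entries, define
$$\Theta(b)=\{\mathbf C:c(\mathbf C)\le b\},\qquad\Theta(b,T)=\{\mathbf C\in\Theta(b):\tau_+\le T\}.$$

**Theorem 1.** *Let $b$ be the Gram matrix of positive semidefinite $p\times p$ matrices $B_1,\dots,B_I$, and assume all $b_{ij}>0$. The following hold for every design.*

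*a) **Exact minimaxity:** $R(\Theta(b))=v(b)$, and the F-MINQUE with weights $b$ attains this risk.*

*b) **Bounded total variance:** Let $r$ be a positive integer, $K>0$, and*
$$T\ge\sum_i\Big(\sqrt r\operatorname{tr}B_i+2K\sqrt{v_{e_i}(b)}\Big).$$
*Then*
$$v(b)\Big(1-\frac{2Np+3}{r}-\frac{\pi^2}{K^2}\Big)\le R(\Theta(b,T))\le v(b).$$
*In particular, fix $b$ and take designs for which the $v_{e_i}(b)$ stay bounded. If $T^2/N\to\infty$, then $R(\Theta(b,T))/v(b)\to1$.*

*c) **Heritability:** Let $I\ge2$ and $0\le h_1<h_2\le1$. Let $\Theta^T$ be the part of $\Theta(b)$ on which $\tau_+\ge T$ and $h\in[h_1,h_2]$. For a fixed design,*
$$\lim_{T\to\infty}T^2\inf_{\hat h}\sup_{\Theta^T}\mathrm E(\hat h-h)^2=\max_{h_1\le x\le h_2}v_{e_1-x\mathbf 1}(b).$$
*The limit is attained by the ratio $\hat\tau_1/\hat\tau_+$ of F-MINQUEs with weights $b$, projected onto $[0,1]$.*

EXAMPLE 1: Take $b_{ij}\equiv1$, so that $\Theta(b)=\{\|C_i\|\le1\text{ for all }i\}$. These are the starting weights of [18], so its first estimate is already minimax on this class. Let $H_1$ have eigenvalues $d_n$, let $H_2=\mathrm{Id}$, and put $a_j=\sum_nd_n^j/(1+d_n)^2$. Weighted least squares gives the minimax risk for $\tau_1$:
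$$R=\frac{2}{a_2-a_1^2/a_0}.$$
For $d_n=n^{-\delta}$ this is asymptotic to $2(1-2\delta)(1-\delta)^2\delta^{-2}N^{2\delta-1}$ if $0<\delta<1/2$, and to $2/\log N$ if $\delta=1/2$. It is bounded away from zero if $\delta>1/2$. For $\tau_1$, the range $\delta<1/2$ in Example 2 of [18] thus extends to its endpoint and no further.

The effective rank $\tau_+^2/\|\sum_iC_i\|^2$ of the covariances behind Theorem 1b is of order $T^2$. The next result shows that the condition $T^2/N\to\infty$ has the right order.

**Theorem 2.** *Let $N$ be a multiple of $8$. Observe independent curves in four equal groups, with covariances $C_2$, $C_1+C_2$, $C_3$ and $C_1+C_3$. Let $0<\epsilon<1$, let $b_{22}=b_{33}=1$, and let all other entries of $b$ equal $\epsilon$. Then $b$ satisfies the assumptions of Theorem 1. For $q=e_1$ and $T\ge5$, every $\hat\theta_A$ with $A\in\mathcal A_q$ has maximum risk at least $v(b)$ on $\Theta(b,T)$. An explicit unbiased estimator has maximum risk at most*
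$$\big(18\epsilon+128\,T^2/N\big)\,v(b).$$

Here $C_2$ and $C_3$ are the errors in two environments. The better estimator learns which environment is quieter in each direction.

To treat general bounds we need two cones. The *completely positive* cone $\mathcal{CP}$ consists of the finite sums of matrices $yy^T$ with $y\ge0$, and is closed. Let $\mathcal{CS}$ be the closure of the *completely positive semidefinite* cone, which consists of the Gram matrices of positive semidefinite matrices of any finite order. Finite dimensional approximation shows that $c(\mathbf C)\in\mathcal{CS}$. If the $C_i$ commute they share an eigenbasis, and $c(\mathbf C)\in\mathcal{CP}$.

**Theorem 3.** *Let $\mathcal K$ be a closed convex set of symmetric $I\times I$ matrices. Assume that $0$ is an interior point and that the nonnegative matrices in $\mathcal K$ form a bounded set. For every design, the class $\Theta=\{\mathbf C:c(\mathbf C)\in\mathcal K\}$ satisfies*
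$$R(\Theta)=\min_{A\in\mathcal A_q}\ \max_{c\in\mathcal K\cap\mathcal{CS}}V(A,c)=\max_{c\in\mathcal K\cap\mathcal{CS}}v(c).$$
*An F-MINQUE whose weights maximize the last expression is minimax. For the subclass $\Theta_{\rm com}$ of commuting tuples, the same holds with $\mathcal{CP}$ in place of $\mathcal{CS}$.*

## 4 Models with Many Components

### Common Principal Components

Lower bounds for functional data are often proved with all operators diagonal in one basis. Theorem 3 lets us measure what this loses. For any symmetric $b$ with positive entries, let
$$\varrho=R(\Theta(b))/R(\Theta_{\rm com}(b))\ge1.$$

**Theorem 4.** *a) **Upper bound:** We always have $\varrho\le\max\{1,(I-1)/3\}$.*

*b) **Five components:** For $I=5$ there is a $b$ such that $\varrho>1$ for every $q$ and every design of positive definite matrices.*

*c) **Sharp exponent:** For every $\epsilon>0$ and all large $I$, there is a $b$ such that $\varrho\ge\kappa^{-2}I^{1-\epsilon}$ for every $q$ and every design with $\mathrm{Id}\preceq H_i\preceq\kappa\,\mathrm{Id}$ for all $i$.*

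### Computational Limits

We now use a class that is determined by the design alone:
$$\Theta_1=\Big\{\mathbf C:\ \|\mathrm{Cov}(Y_n)\|=\Big\|\sum_iH_i(n,n)C_i\Big\|\le1\text{ for all }n\Big\}.$$
Theorem 3 applies, since every $H_i$ has a positive diagonal entry. An algorithm receives a design with rational entries and $H_I=\mathrm{Id}$. Both $N$ and $I$ are part of the input, and running time is unrestricted.

**Theorem 5.** *Let $q=e_1$ and $R=R(\Theta_1)$, and fix any $\kappa\ge1$.*

*a) **The risk:** No algorithm always returns a rational number in $[R/\kappa,\kappa R]$.*

*b) **The weights:** No algorithm always returns a rational $A\in\mathcal A_q$ whose maximum risk on $\Theta_1$ is at most $\kappa R$.*

*c) **Unit diagonals:** Restrict to designs in which all diagonal entries equal $1$, so that $\Theta_1=\{\|\sum_iC_i\|\le1\}$. Then $r_0/2\le R\le r_0$, where*
$$r_0=\min_{A\in\mathcal A_q}\max_{i,j}2\operatorname{tr}(AH_iAH_j)$$
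*is the value of a convex program. Still, no algorithm computes $R$ to an additive accuracy given as input.*

## 5 Conclusions

For traces, F-MINQUE with the right fixed weights cannot be improved in the minimax sense unless more is known than bounds on the Gram matrix. A bound on the total variance is such knowledge, but in the setting of Theorem 1b it can help only if it is $O(\sqrt N)$. Theorem 2 shows that it can then help without limit.

These lower bounds rely on high effective rank. They do not establish efficiency at a fixed smooth covariance as $N\to\infty$, and they do not cover estimation of the whole covariance function. Theorem 5 concerns the worst case over designs of unbounded size, and we do not know whether it holds for a fixed number of components.

## References

[1] N. Alon and M. Szegedy. Large sets of nearly orthogonal vectors. *Graphs and Combinatorics*, 15:1–4, 1999.

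[2] S. Bubeck, J. Ding, R. Eldan, and M. Rácz. Testing for high-dimensional geometry in random graphs. *Random Structures and Algorithms*, 49:503–532, 2016.

[3] I. Dinur and D. Steurer. Analytical approach to parallel repetition. In *Proceedings of STOC*, 2014.

[4] D. Donoho. Statistical estimation and optimal recovery. *The Annals of Statistics*, 22:238–270, 1994.

[5] H. Fawzi, J. Gouveia, P. Parrilo, R. Robinson, and R. Thomas. Positive semidefinite rank. *Mathematical Programming*, 153:133–177, 2015.

[6] T. Ge et al. Multidimensional heritability analysis of neuroanatomical shape. *Nature Communications*, 7:13291, 2016.

[7] R. Gill and B. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1:59–79, 1995.

[8] C. Helstrom. *Quantum Detection and Estimation Theory*. Academic Press, 1976.

[9] Z. Ji, A. Natarajan, T. Vidick, J. Wright, and H. Yuen. MIP\* = RE. arXiv:2001.04383.

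[10] I. Johnstone, Y. Wu, and R. Xie. Method of moments estimation of high-dimensional covariance using a parametric model. arXiv:2608.01590.

[11] V. Koltchinskii. Estimation of trace functionals and spectral measures of covariance operators in Gaussian models. arXiv:2402.11321.

[12] M. Laurent and T. Piovesan. Conic approach to quantum graph parameters using linear optimization over the completely positive semidefinite cone. *SIAM Journal on Optimization*, 25:2461–2493, 2015.

[13] L. Mančinska, P. Spaas, and T. Spirig. Gap-preserving reductions and RE-completeness of independent set games. arXiv:2505.05253.

[14] J. Maxfield and H. Minc. On the matrix equation $X'X=A$. *Proceedings of the Edinburgh Mathematical Society*, 13:125–129, 1962.

[15] T. Motzkin and E. Straus. Maxima for graphs and a new proof of a theorem of Turán. *Canadian Journal of Mathematics*, 17:533–540, 1965.

[16] V. Paulsen, S. Severini, D. Stahlke, I. Todorov, and A. Winter. Estimating quantum chromatic numbers. *Journal of Functional Analysis*, 270:2188–2222, 2016.

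[17] C. R. Rao. Minimum variance quadratic unbiased estimation of variance components. *Journal of Multivariate Analysis*, 1:445–456, 1971.

[18] M. Reimherr and D. Nicolae. Estimating variance components in functional linear models with applications to genetic heritability. *Journal of the American Statistical Association*, 111:407–422, 2016.

[19] J. Sikora and A. Varvitsiotis. Linear conic formulations for two-party correlations and values of nonlocal games. *Mathematical Programming*, 162:431–463, 2017.

[20] D. von Rosen. Moments for the inverted Wishart distribution. *Scandinavian Journal of Statistics*, 15:97–109, 1988.

[21] K. Wimmer, Y. Wu, and P. Zhang. Optimal query complexity for estimating the trace of a matrix. arXiv:1405.7112.

[22] R. Xie and I. Johnstone. Nonparametric shrinkage estimation of high-dimensional variance component matrices. arXiv:2610.33431.

[23] The uncomputability of Gaussian network capacity. arXiv:2612.51166.

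## Appendix A: Proofs of Theorems 1–3

**Lemma 1.** *Let $S$ be a standard Wishart matrix of order $n$ with $r>n+3$ degrees of freedom, and let $M$ be symmetric. The family $S+sM$, $s\in\mathbb R$, has densities that are continuously differentiable in $s$, a centered score, and Fisher information at most*
$$\frac{(r-1)\|M\|^2}{2(r-n)(r-n-3)}.$$

*Proof.* The density of $S$ is proportional to $(\det S)^{(r-n-1)/2}e^{-\operatorname{tr}S/2}$ on the positive definite cone. The exponent exceeds $1$, so its extension by zero is continuously differentiable. The score is $\frac12\operatorname{tr}M-\frac{r-n-1}2\operatorname{tr}(S^{-1}M)$. The inverse Wishart moments [20] are $\mathrm ES^{-1}=\mathrm{Id}/(r-n-1)$ and
$$\operatorname{Var}\operatorname{tr}(S^{-1}M)=\frac{2(\operatorname{tr}M)^2+2(r-n-1)\|M\|^2}{(r-n)(r-n-1)^2(r-n-3)}.$$
The claim follows from $(\operatorname{tr}M)^2\le n\|M\|^2$. □

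**Lemma 2.** *Let $c$ be the Gram matrix of positive semidefinite $p\times p$ matrices $B_i$, with all $c_{ij}>0$, and let $v=v_q(c)$. There is a $u\in\mathbb R^I$ with $q^Tu=1$ and $u_i^2\le v_{e_i}(c)/v$ that has the following property.*

*Let $r$ be a positive integer, let $s_0,\eta>0$, and let $\tau_i^0\ge\sqrt r\operatorname{tr}B_i+s_0|u_i|$. Consider the finite rank tuples with $c\le c(\mathbf C)\le c+\eta\,\mathrm{Id}$ and $\tau=\tau^0+su$ for some $|s|\le s_0$. Over these tuples, every estimator $\hat s$ satisfies*
$$\sup\mathrm E(\hat s-s)^2\ge v\Big(1-\frac{2Np+3}r-\frac{\pi^2v}{s_0^2}\Big).$$
*If the $B_i$ commute, the supremum may be restricted to commuting tuples.*

*Proof.* Put $n=Np$. We may assume that $r>2n+3$ and that the supremum is finite.

*The direction.* The map $\Omega A=2\sum_{i,j}c_{ij}H_iAH_j$ is self-adjoint and positive definite on symmetric matrices, and $V(A,c)=\langle A,\Omega A\rangle$. At the minimizer $A\in\mathcal A_q$, the matrix $\Omega A$ is orthogonal to $\mathcal A_0$. Hence
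$$\Omega A=v\sum_iu_iH_i\tag{2}$$
for some $u$. Pairing with $A$ gives $q^Tu=1$. Pairing with the minimizer $A_i\in\mathcal A_{e_i}$ gives $v|u_i|=|\langle A_i,\Omega A\rangle|\le\sqrt{v_{e_i}(c)v}$.

*The prior.* Identify $\mathbb R^D$, where $D=pr+Im$, with a subspace of $L^2(\mathcal T)$. Let $\Pi_1,\dots,\Pi_I$ project onto mutually orthogonal $m$ dimensional subspaces of $\mathbb R^{Im}$. Put
$$t_i(s)=\tau_i^0+su_i-\sqrt r\operatorname{tr}B_i\ge0,\qquad C_i(s)=r^{-1/2}B_i^{\oplus r}\oplus\frac{t_i(s)}m\Pi_i.$$
The traces are $\tau^0+su$ and the Gram matrix is $c+\operatorname{diag}(t_i(s)^2)/m$. So these tuples are of the required kind for all large $m$. They commute if the $B_i$ do. Conjugate all of them by one Haar distributed orthogonal matrix $O$, which preserves these properties. Independently, draw $s$ from the density $s_0^{-1}\cos^2(\pi s/2s_0)$ on $[-s_0,s_0]$, whose Fisher information is $\pi^2/s_0^2$.

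*Reduction to a location family.* Let $W=(\langle Y_k,Y_l\rangle)_{kl}$. Given $W$ and $s$, the $N\times D$ data matrix is distributed as $[W^{1/2},0]\,O$, whatever the value of $s$. By Jensen's inequality it suffices to consider estimators that are functions of $W$.

Let $\Sigma=\sum_iH_i\otimes B_i$. Let $\operatorname{tr}_p$ be the partial trace, the linear map with $\operatorname{tr}_p(H\otimes B)=H\operatorname{tr}B$. Define $\Phi(S)=\operatorname{tr}_p(\Sigma^{1/2}S\Sigma^{1/2})$. The $r$ copies of the $B_i$ supply $r$ independent $N(0,r^{-1/2}\Sigma)$ vectors, so
$$W\overset{\mathcal D}=r^{-1/2}\Phi(S)+\sum_it_i(s)Z_i.$$
Here $S$ is as in Lemma 1, $mZ_i$ is Wishart with $m$ degrees of freedom and scale $H_i$, and all these matrices are independent.

For symmetric $E$ define $\Psi(E)=2\Sigma^{1/2}(\Omega^{-1}E\otimes\mathrm{Id})\Sigma^{1/2}$. Expanding $\Sigma$ gives
$$\Phi(\Psi(E))=E,\qquad\|\Psi(E)\|^2=2\langle E,\Omega^{-1}E\rangle.$$
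Put $Z_u=\sum_iu_iZ_i$ and $M=\sqrt r\,\Psi(Z_u)$. Then
$$W\overset{\mathcal D}=r^{-1/2}\Phi(S+sM)+\sum_it_i(0)Z_i.$$
It therefore suffices to bound the Bayes risk when $Z_1,\dots,Z_I$ and $S+sM$ are observed.

*The information.* By Lemma 1, applied conditionally on the $Z_i$, this experiment has Fisher information at most
$$\mathcal J_m=\gamma^{-1}\mathrm E\langle Z_u,\Omega^{-1}Z_u\rangle,\qquad\gamma=\Big(1-\frac nr\Big)\Big(1-\frac{n+3}r\Big).$$
As $m\to\infty$, $Z_u$ converges in mean square to $\sum_iu_iH_i$. By (2), $\mathcal J_m\to1/(\gamma v)$. The van Trees inequality [7] bounds the Bayes risk below by $(\mathcal J_m+\pi^2/s_0^2)^{-1}$. The limit of this bound is at least $\gamma v-\pi^2v^2/s_0^2$, and $\gamma\ge1-(2n+3)/r$. □

**Proof of Theorem 1:** Since $V$ is monotone in $c$, the F-MINQUE with weights $b$ has risk at most $v(b)$ on $\Theta(b)$. For the lower bounds we apply Lemma 2 to the matrices $\lambda B_i$ with $0<\lambda<1$. Then $c=\lambda^2b$, and for small $\eta$ the tuples in the lemma belong to $\Theta(b)$.

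a), b) Take $s_0=K\sqrt{v(c)}$ and $\tau_i^0=\sqrt r\operatorname{tr}B_i+K\sqrt{v_{e_i}(b)}$. The tuples then lie in $\Theta(b,T)$ and $q^T\tau=q^T\tau^0+s$. Letting $\lambda\to1$ gives the inequality in b). For the limit statement, take $r=\lfloor(T/2\sum_i\operatorname{tr}B_i)^2\rfloor$ and $K=T/4\sum_i\sqrt{v_{e_i}(b)}$. Letting $r,K\to\infty$ for a fixed design gives a).

c) By linearity in $q$, the variable $\hat\tau_1-h\hat\tau_+$ is centered with variance at most $v_{e_1-h\mathbf 1}(b)$. Fix $0<\epsilon<1$. On the event $\hat\tau_+\ge(1-\epsilon)\tau_+$ we have
$$|\hat h-h|\le\frac{|\hat\tau_1-h\hat\tau_+|}{(1-\epsilon)T}.$$
A centered Gaussian quadratic form has fourth moment at most $15$ times its squared variance. So the complementary event has probability at most $15v_{\mathbf 1}(b)^2/(\epsilon T)^4$. Since $|\hat h-h|\le1$, the upper bound follows.

For the lower bound fix $x\in(h_1,h_2)$, $q=e_1-x\mathbf 1$, and $\lambda,r,s_0$. Take
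$$\tau^0=(T+s_0|\mathbf 1^Tu|)\Big(x,\frac{1-x}{I-1},\dots,\frac{1-x}{I-1}\Big).$$
At $\tau=\tau^0+su$ we have $T\le\tau_+\le T+O(1)$ and $h-x=s/\tau_+$. Hence $T(h-x)=s+O(1/T)$ uniformly in $|s|\le s_0$. For large $T$, Lemma 2 applies and its tuples lie in $\Theta^T$. Apply it to $\hat s=T(\hat h-x)$. Let $T\to\infty$, then $r,s_0\to\infty$ and $\lambda\to1$. This gives the lower bound $v_{e_1-x\mathbf 1}(b)$, which is continuous in $x$. □

**Proof of Theorem 2:** The diagonal matrices with diagonals $(\sqrt\epsilon,0,0)$, $(\sqrt\epsilon,\sqrt{1-\epsilon},0)$ and $(\sqrt\epsilon,0,\sqrt{1-\epsilon})$ have Gram matrix $b$ and total trace at most $5$. At this tuple every unbiased $\hat\theta_A$ has risk at least $v(b)$.

Let $n=N/4$. For $A\in\mathcal A_{e_1}$, the sums of the diagonal entries over the four groups are $-x$, $x$, $x-1$ and $1-x$ for some $x$. Keeping the terms $i=j\in\{2,3\}$ in (1) gives $V(A,b)\ge2\sum_kA_{kk}^2\ge2/n$. Thus $v(b)\ge2/n$.

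Use half of the first group and half of the third to form the uncentered sample covariances $\hat C_2$ and $\hat C_3$. As in Helstrom's test [8], let $P$ project onto the positive eigenspace of $\hat C_2-\hat C_3$, and let $P'=\mathrm{Id}-P$. Writing $\mathrm{av}_g$ for the average over the unused curves of group $g$, define
$$\hat\theta=\mathrm{av}_2\|P'Y\|^2-\mathrm{av}_1\|P'Y\|^2+\mathrm{av}_4\|PY\|^2-\mathrm{av}_3\|PY\|^2.$$
Given $P$, this has mean $\tau_1$ and variance at most
$$\frac4n\|C_1\|^2+\frac8n\Gamma,\qquad\Gamma=\|PC_3P\|^2+\|P'C_2P'\|^2.$$

If $X\succeq Z\succeq0$, then $\|X-Z\|^2\le\|X\|^2-\|Z\|^2$. Applying this on the ranges of $P$ and $P'$ gives
$$\|\hat C_2-\hat C_3\|^2\le\|\hat C_2\|^2-\|P\hat C_3P\|^2+\|\hat C_3\|^2-\|P'\hat C_2P'\|^2.$$
Equivalently, $\|P\hat C_3P\|^2+\|P'\hat C_2P'\|^2\le2\langle\hat C_2,\hat C_3\rangle$. The right side has mean at most $2\epsilon$. Also,
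$$\mathrm E\|\hat C_i-C_i\|^2=\frac2n(\tau_i^2+\|C_i\|^2)\le\frac{4\tau_i^2}n.$$
Hence $\mathrm E\Gamma\le4\epsilon+8T^2/n$, and the risk is at most $(36\epsilon+64T^2/n)/n$. Dividing by $2/n$ completes the proof. □

**Proof of Theorem 3:** Let $\mathbf J$ be the matrix of ones. The set $\mathcal K\cap\mathcal{CS}$ is compact and convex, and contains a positive multiple of $\mathbf J$. So $\max_cV(A,c)$ is coercive in $A$ and has a minimizer $A^*\in\mathcal A_q$. The function $V$ is convex in $A$ and linear in $c$. By the minimax theorem, $\max_cV(A^*,c)=v(c^*)$, where $c^*$ maximizes $v$. In particular $V(A^*,c^*)\le v(c^*)$. Thus $\hat\theta_{A^*}$ is an F-MINQUE with weights $c^*$, and $R(\Theta)\le v(c^*)$.

Conversely, $(1-\epsilon)c^*$ is interior to $\mathcal K$ for $0<\epsilon<1$. Choose a Gram matrix $c'$ of finite matrices within $\delta/2$ of it in every entry, and put $c=c'+\delta\mathbf J$. This is again such a Gram matrix: append a diagonal entry $\sqrt\delta$ to every matrix. It has positive entries, satisfies $c\ge(1-\epsilon)c^*$, and is interior to $\mathcal K$ for small $\delta$. Lemma 2 with $r,s_0\to\infty$ gives
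$$R(\Theta)\ge v(c)\ge(1-\epsilon)v(c^*).$$
For $\Theta_{\rm com}$ the argument is the same, because every element of $\mathcal{CP}$ is a Gram matrix of nonnegative diagonal matrices. □

## Appendix B: Proof of Theorem 4

By Theorem 3, the two risks are the maxima of $v(c)$ over $c\le b$ in $\mathcal{CS}$ and in $\mathcal{CP}$.

a) Elements of $\mathcal{CS}$ are nonnegative and positive semidefinite. In order at most four, all such matrices are completely positive [14]. This settles $I\le4$.

For larger $I$, take $c\in\mathcal{CS}$. Pad each principal $4\times4$ submatrix with zeros, add them all, and divide by $\binom{I-1}3$. The result $c'$ lies in $\mathcal{CP}$. It has the diagonal of $c$ and $3/(I-1)$ times its other entries. Hence $c'\le c$ and $v(c')\ge3v(c)/(I-1)$.

b) Let $b_{ij}=\cos^2(\pi(i-j)/5)$, the Gram matrix of five rank one projections in the plane. This matrix is not completely positive [5]. Let $A$ minimize $V(\cdot,b)$ over $\mathcal A_q$. Since $A\ne0$ and the $H_i$ are positive definite, all traces in (1) are positive. Every $c\in\mathcal{CP}$ with $c\le b$ therefore has
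$$v(c)\le V(A,c)<V(A,b)=v(b).$$
The maximum over such $c$ is attained, so $\varrho>1$.

c) We use a theorem of Alon and Szegedy [1]. For every $s$ there is a $k$ such that, for all large $d$, there are at least $d^s$ unit vectors in $\mathbb R^d$ among which any $k+1$ contain an orthogonal pair. Take $s>1/\epsilon$ and $d=\lceil I^{1/s}\rceil$. Choose $I$ of these vectors and put $b_{ij}=\langle x_i,x_j\rangle^2+1/I$. Then $b\in\mathcal{CS}$ and
$$\sum_{i,j}b_{ij}\ge\Big\|\sum_ix_ix_i^T\Big\|^2\ge I^2/d.$$

The orthogonality graph has independence number at most $k$. By the Motzkin–Straus theorem [15], every $y\ge0$ satisfies $(\sum_iy_i)^2\le k\sum'y_iy_j$, where $\sum'$ runs over the ordered pairs with $i=j$ or $x_i\perp x_j$. Thus every $c\in\mathcal{CP}$ with $c\le b$ satisfies
$$\sum_{i,j}c_{ij}\le k\sum\nolimits'b_{ij}\le2kI.$$
The assumption on the design gives
$$2\|A\|^2\sum_{i,j}c_{ij}\le V(A,c)\le2\kappa^2\|A\|^2\sum_{i,j}c_{ij}.$$
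Hence $\varrho\ge\kappa^{-2}I/(2kd)$, which is at least $\kappa^{-2}I^{1-\epsilon}$ for large $I$. □

## Appendix C: Proof of Theorem 5

We use the following form of MIP\* = RE [9]. From a Turing machine one can compute a two player game with $n_0$ questions and $k_0$ answers. Call a pair $((x,a),(y,a'))$ *forbidden* if the questions $(x,y)$ have positive probability and the answers $(a,a')$ lose. The forbidden pairs are computable, and:

- If the machine halts, there are finite dimensional projections $E_{xa}$ with $\sum_aE_{xa}=\mathrm{Id}$ and $E_{xa}E_{ya'}=0$ for all forbidden pairs.
- If it does not halt, no finite dimensional entangled strategy wins with probability above $1/2$.

The first statement is the perfect synchronous strategy of [9], in the tracial form of [16]. Doubling the dimension makes the projections real.

For positive semidefinite trace class operators $B_1,\dots,B_m$, write $B_F=\sum_{i\in F}B_i$. Let $w$ be a symmetric $m\times m$ matrix with rational entries in $[0,1]$, and let $\mathcal P$ be a partition of $\{1,\dots,m\}$ into *cells*. Define
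$$\omega(w,\mathcal P)=\sup\Big\{\sum_{i,j}w_{ij}\langle B_i,B_j\rangle:\ \|B_P\|\le1\text{ for all }P\in\mathcal P\Big\}.$$

**Lemma 3.** *a) From a Turing machine and a rational $\gamma>0$ one can compute $(w,\mathcal P)$ such that $\omega=1$ if the machine halts and $\omega\le\gamma$ otherwise.*

*b) From a Turing machine one can compute $w$ and a rational $\gamma>0$ such that, for the partition with one cell, $\omega=1/2$ if the machine halts and $\omega\le1/2-\gamma$ otherwise.*

*Proof.* Introduce a cell $\{0\}$, a cell $P_x=\{(x,a):1\le a\le k_0\}$ for each question, and a cell $\{f_1,f_2,f_3\}$ for each forbidden pair $f=(z,z')$. A *test* is a pair $(F,F')$ of subsets of two different cells $P,P'$. Their complements within these cells are $\bar F,\bar F'$. We use the test $(\{0\},P)$ for each cell $P\ne\{0\}$, and the tests $(\{z\},\{f_1\})$ and $(\{z'\},\{f_2\})$ for each $f$. With $\ell$ the number of tests, put
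$$Q=\frac1{2\ell}\sum_{\rm tests}\big(\|B_P\|^2+\|B_{P'}\|^2\big),\qquad Q'=\frac1{4\ell}\sum_{\rm tests}\big(\|B_{F\cup F'}\|^2+\|B_{\bar F\cup\bar F'}\|^2\big).$$
Write $Q=\sum M_{ij}\langle B_i,B_j\rangle$ and $Q'=\sum w_{ij}\langle B_i,B_j\rangle$. Both $M$ and $w$ are completely positive with entries in $[0,1]$. Moreover, $Q$ is a weighted average of the $\|B_P\|^2$ with weights at least $1/(2\ell)$. Expanding,
$$Q-Q'=\frac1\ell\sum_{\rm tests}\Big(\tfrac14\|B_F-B_{F'}\|^2+\tfrac14\|B_{\bar F}-B_{\bar F'}\|^2+\langle B_F,B_{\bar F}\rangle+\langle B_{F'},B_{\bar F'}\rangle\Big),\tag{3}$$
and every term is nonnegative.

*The machine halts.* Take $B_0=\mathrm{Id}$, $B_z=E_z$, and $(B_{f_1},B_{f_2},B_{f_3})=(E_z,E_{z'},\mathrm{Id}-E_z-E_{z'})$, all divided by $\|\mathrm{Id}\|$. Every $B_P$ has norm one and (3) vanishes. So $Q'=Q=1$.

*The machine does not halt.* Put $\epsilon=1/(100(n_0+k_0^2))$ and $\eta=\epsilon^2/(4\ell)$. We claim that
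$$Q'\le(1-\eta)Q\quad\text{for all tuples.}\tag{4}$$
If not, approximation and scaling give finite matrices with $Q=1$ and $Q-Q'\le\eta$. By (3), $\|B_F-B_{F'}\|\le\epsilon$ for every test, and $\langle B_{f_1},B_{f_2}\rangle\le\epsilon^2/4$ for every $f$. Since $Q=1$, the norm $\|B_0\|$ is within $\epsilon$ of $1$, and every $\|B_P\|$ is within $2\epsilon$ of $1$. Each forbidden pair therefore satisfies
$$\langle B_z,B_{z'}\rangle\le\epsilon^2/4+2\epsilon(1+2\epsilon)\le3\epsilon.$$
For any two questions,
$$\langle B_{P_x},B_{P_y}\rangle\ge(1-2\epsilon)^2-2\epsilon^2\ge1-4\epsilon.$$

Let $\rho=B_0+\sum_x(B_{P_x}-B_0)_+$, where the subscript denotes the positive part. Then $\rho\succeq B_{P_x}$ for all $x$, and $0<\|\rho\|\le1+(n_0+1)\epsilon\le1.01$. On the range of $\rho$, the operators $\rho^{-1/2}B_{(x,a)}\rho^{-1/2}$ sum over $a$ to at most the identity. Complete them to a measurement by adding the remainder to one answer.

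Let both players use these measurements on the state $\operatorname{vec}(\rho)/\|\rho\|$. They answer $(a,a')$ with probability at least $\langle B_{(x,a)},B_{(y,a')}\rangle/\|\rho\|^2$. Hence they win with probability at least
$$\frac{1-4\epsilon-3k_0^2\epsilon}{1.01^2}\ge\frac{0.96}{1.01^2}>\frac12.$$
This contradiction proves (4).

a) Suppose that $Q'\le\lambda Q$ for all tuples. Given a doubly indexed tuple $(B_{ik})$ and a vector $y\ge0$, apply this to the operators $\sum_ky_kB_{ik}$. Summing over several $y$ shows that
$$\langle w\otimes X,c\rangle\le\lambda\langle M\otimes X,c\rangle$$
for every Gram matrix $c$ of the appropriate order and every completely positive $X$. Tensor products of completely positive matrices are completely positive. Replacing one factor at a time therefore gives
$$\langle w^{\otimes j},c\rangle\le\lambda^j\langle M^{\otimes j},c\rangle.$$

The last inner product is a weighted average of $\|B_P\|^2$ over the cells of the product partition $\mathcal P^j$. Thus $\omega(w^{\otimes j},\mathcal P^j)\le\lambda^j$. By (3) we may always take $\lambda=1$. If the machine halts, tensor products of the tuple above attain the value $1$. Otherwise we may take $\lambda=1-\eta$, and we choose $j$ with $(1-\eta)^j\le\gamma$.

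b) Use the matrix $(\mathbf J-M+w)/2$, whose objective is $(\|\sum_iB_i\|^2-Q+Q')/2$. Its value is at most $1/2$. If the machine halts, a multiple of the tuple above attains $1/2$. Otherwise combine (4) with $\|\sum_iB_i\|^2\le2\ell|\mathcal P|Q$. This gives the claim with $\gamma=\eta/(4\ell|\mathcal P|)$. □

**Lemma 4.** *From $(w,\mathcal P)$ and an integer $L\ge2$ one can compute a rational design with $H_I=\mathrm{Id}$ such that, for $q=e_1$,*
$$\omega(w,\mathcal P)\le R(\Theta_1)/L^2\le\omega(w,\mathcal P)+4m^2/L.$$
*If $\mathcal P$ has one cell, all diagonal entries of the design equal $1$.*

*Proof.* Enumerate the ordered pairs of indices as $(i_k,j_k)$, $k=1,\dots,m^2$, and put $w_k=w_{i_kj_k}$. For each $k$ take two new families of $L$ subjects. They have *types* $i_k$ and $j_k$, and indicator vectors $u_k$ and $u_k'$. Put $\Lambda_k=u_ku_k'^T+u_k'u_k^T$, whose nonzero eigenvalues are $\pm L$.

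The design has two kinds of components. The *link* components are
$$H_1=\mathrm{Id}+\Lambda_1/L,\qquad H_k=\mathrm{Id}+(\Lambda_k-\Lambda_1)/L\quad(2\le k\le m^2),\qquad H_I=\mathrm{Id}.$$
The *family* components are $G_1,\dots,G_m$, and we denote their covariance operators by $B_1,\dots,B_m$. To define them, start from
$$G_i^0=\sum_{k:\,i_k=i}w_ku_ku_k^T+\sum_{k:\,j_k=i}u_k'u_k'^T.$$
Obtain $G_i$ by raising the diagonal entry to $1$ for every subject whose type lies in the same cell as $i$. Then $G_i\succeq G_i^0\succeq0$.

All these matrices are positive semidefinite. They are also linearly independent. Indeed, the off-diagonal entries within the families $u_k'$ determine the coefficients of the $G_i$, and the entries between families determine those of $H_1,\dots,H_{m^2}$.

A subject whose type lies in the cell $P$ has covariance $B_P+E$, where $E$ is the sum of the link operators. So on $\Theta_1$ we have $\|B_P\|\le1$ and $\|E\|\le1$. Conversely, $\Theta_1$ contains every tuple with $E=0$ and all $\|B_P\|\le1$.

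For a symmetric $A$ put $x_k=\operatorname{tr}(A\Lambda_k)/L$, so that $u_k^TAu_k'=x_kL/2$. In (1), discard the link components and replace each $G_i$ by $G_i^0$. Expand the traces into the nonnegative terms given by pairs of families, and keep only the pairs $(u_k,u_k')$ and $(u_k',u_k)$. This gives
$$V(A,c(\mathbf C))\ge L^2\sum_kx_k^2\,w_k\langle B_{i_k},B_{j_k}\rangle.\tag{5}$$

In the other direction, take $A=\sum_kx_k\Lambda_k/(2L)$, which has the prescribed values $x_k$. Then $\hat\theta_A=L\sum_kx_k\langle\bar Y_k,\bar Y_k'\rangle$, where the bars denote family means. The summands are independent. The two means have covariances $w_kB_{i_k}+S/L$ and $B_{j_k}+S'/L$, and a self-adjoint cross covariance $X/L$. Here $S$ and $S'$ lie between $0$ and the covariance of a single subject, and $X$ is a signed sum of link operators. On $\Theta_1$ all three have norm at most one. The variance of $\langle\bar Y_k,\bar Y_k'\rangle$ is the inner product of the two covariances plus $\|X\|^2/L^2$. Hence, on $\Theta_1$,
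$$V(A,c(\mathbf C))\le L^2\sum_kx_k^2\big(w_k\langle B_{i_k},B_{j_k}\rangle+4/L\big).\tag{6}$$

Every $A\in\mathcal A_{e_1}$ has $\operatorname{tr}A=0$, and therefore $x_k=1$ for all $k$. Theorem 3 and (5) give the lower bound. The matrix $\sum_k\Lambda_k/(2L)$ belongs to $\mathcal A_{e_1}$, so (6) gives the upper bound. □

**Proof of Theorem 5:** We may assume that $\kappa$ is an integer. In each part we show that an algorithm would decide the halting problem.

a) Apply Lemma 3a with $\gamma=1/(4\kappa^2)$, and Lemma 4 with $L\ge4m^2/\gamma$. If the machine halts, the output is at least $L^2/\kappa$. Otherwise it is at most $2\kappa\gamma L^2=L^2/(2\kappa)$.

b) Let $w_0=1/(16\kappa)$. Apply Lemma 3a with $\gamma=w_0^2$, and take $L\ge4m^2/\gamma$. Enlarge the design of Lemma 4 by one more pair of families, indexed by $k=0$ and with weight $w_0$. Both have a new type, which forms its own cell and has its own family component. Add $\Lambda_0/L$ to $H_1$, and introduce no new link component. The proofs of (5) and (6) are unchanged.

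Unbiasedness now forces $x_k=x$ for all $k\ge1$ and $x_0=1-x$, for some real $x$. Every $x$ is realized by a matrix of the form used in (6). Taking $x=0$ or $x=1$ there gives
$$R\le L^2\big(\min\{\omega,w_0\}+\gamma\big).$$
By (5), an output with maximum risk at most $\kappa R$ satisfies
$$x^2\omega+(1-x)^2w_0\le\kappa\big(\min\{\omega,w_0\}+\gamma\big).$$
If the machine halts, then $\omega=1$ and $x^2\le2\kappa w_0=1/8$. Otherwise $\omega\le\gamma$ and $(1-x)^2\le2\kappa\gamma/w_0=1/8$. So the machine halts exactly when $x<1/2$.

c) In Theorem 3 the matrices $c$ are now nonnegative with entries summing to at most one, so $R\le r_0$. Taking $c=yy^T$ with $y=(e_i+e_j)/2$ gives $R\ge r_0/2$.

Finally, apply Lemma 3b, and Lemma 4 with $L\ge8m^2/\gamma$. The design has unit diagonals. If the machine halts then $R/L^2\ge1/2$, and otherwise $R/L^2\le1/2-\gamma/2$. Computing $R$ to accuracy $\gamma/8$ would distinguish the two cases. □
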